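\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\A{\mathbf A}\def\B{\mathbf B}\def\F{\mathbf F}\def\G{\mathbf G}
\def\I{\mathbf I}\def\K{\mathbf K}\def\M{\mathbf M}\def\Q{\mathbf Q}
\def\R{\mathbf R}\def\bS{\mathbf S}\def\T{\mathbf T}\def\U{\mathbf U}
\def\V{\mathbf V}\def\Y{\mathbf Y}\def\Z{\mathbf Z}\def\bH{\mathbf H}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\e{\mathbf e}\def\g{\mathbf g}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\w{\mathbf w}\def\x{\mathbf x}
\def\y{\mathbf y}\def\br{\mathbf r}
\def\Sig{\boldsymbol\Sigma}\def\Gam{\boldsymbol\Gamma}\def\bPi{\boldsymbol\Pi}
\def\bxi{\boldsymbol\xi}\def\bXi{\boldsymbol\Xi}\def\bze{\boldsymbol\zeta}
\def\cF{\mathcal F}\def\cV{\mathcal V}\def\cX{\mathcal X}\def\cE{\mathcal E}
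\def\E{\mathbb E}\def\Prob{\mathbb P}\def\eps{\varepsilon}\def\wh{\widehat}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spa}{span}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{On halving the worst-case number of matrix--vector products for shifted and singular skew-symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lanczos methods for skew-symmetric linear systems are normal equations methods in another form. We show that a randomized method can make better use of the structure. Let $\bS$ be real and skew-symmetric, let $\alpha\neq0$, and let an upper bound $d$ on the effective dimension $\tr(\bS^\top\bS(\alpha^2\I+\bS^\top\bS)^{-1})$ be given. In exact arithmetic and with high probability, our method solves $(\alpha\I+\bS)\x=\bb$ with error $\eps\|\bb\|/|\alpha|$ using $d/2+O(\sqrt{d\ln(1/\eps)}+\ln(1/\eps))$ products with $\bS$, whatever the order and the condition number. The same count, with $d$ a bound on the rank, holds for the pseudoinverse solution of a singular system when a lower bound on the nonzero singular values is given. Every shifted skew-symmetric system of order $n$ can be solved to relative residual $\eps$ with $n/2+O(\sqrt{n\ln(1/\eps)})$ products, although an exact solution can require $n-1$. The method builds a preconditioner whose effect on $\bS$ is described exactly by a complex Wishart matrix of half the size. For $\eps\le d^{-4}$ we prove that the leading term $d/2$ is optimal among all randomized methods, and that for $n\ge2d$ every deterministic method needs $d-O(1)$ products.
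\end{abstract}

\section{Introduction}

This paper is about the number of matrix--vector products needed to solve
$$(\alpha\I+\bS)\x=\bb,$$
where $\bS\in\mathbb R^{n\times n}$ satisfies $\bS^\top=-\bS$, $\alpha\in\mathbb R$, and $\bb\ne\mathbf 0$. If $\alpha=0$, the matrix may be singular and the system inconsistent, and we look for the pseudoinverse solution $\bS^\dag\bb$. If $\alpha\neq0$, we measure the size of the problem by the \emph{effective dimension}
$$d_\alpha(\bS):=\sum_{i=1}^n\frac{\sigma_i(\bS)^2}{\alpha^2+\sigma_i(\bS)^2}\le\rank(\bS)\le n.$$
This is a smoothed count of the singular values that exceed $|\alpha|$. It places no limit on the condition number.

Greif and Varah \cite{GV} derived Galerkin and minimum residual methods for $\alpha=0$. Eisenstat \cite{Eis} and Greif et al.\ \cite{GPTV} showed that these reproduce the iterates of CRAIG and LSQR \cite{PS}, which need no structure. Du et al.\ \cite{Du} extended the equivalences to singular systems and proved that the minimum residual method S$^2$MR always returns $\bS^\dag\bb$. They also related the methods S$^3$CG, S$^3$LQ, and S$^3$MR \cite{IV,Jiang} for $\alpha\ne0$ to CRAIG and LSQR, and left preconditioning open. In view of such equivalences, Eisenstat observed that a preconditioner preserving skew symmetry has to compete with the best general one. This raises two questions. Are the Lanczos methods the best way to use products with $\bS$ in the shifted and singular cases? Does skew symmetry help in building a preconditioner?

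We answer both questions to leading order, in the worst case over matrices whose effective dimension or rank is at most a given number $d$. Arithmetic is exact throughout, and the problems are stated precisely in section 2.1.
\begin{itemize}
\item[(i)] We give a randomized process that uses $k$ products to build a congruence $\bS\mapsto\Z^\top\bS\Z$, and we find the exact distribution of the resulting singular values (Theorem \ref{law}). Each real product acts as one complex Gaussian sample on a problem of half the size.
\item[(ii)] For $k=d/2+p$, the matrix $\Z^\top(\alpha\I+\bS)\Z$ has condition number $O(k/p)$, with high probability once $p\gg\sqrt k$ (Theorem \ref{cond}).
\item[(iii)] Our main result is that shifted systems and pseudoinverse solutions cost $d/2+O(\sqrt{dL}+L)$ products, where $L=\ln(1/(\eps\delta))$, $\eps$ is the tolerance, and $\delta$ is the failure probability (Theorem \ref{main}).
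\item[(iv)] Let $d\to\infty$, $n\ge 2d$, $\eps\le d^{-4}$, and $\ln(1/\eps)=o(d)$. Then the randomized complexity of both problems is $(1/2+o(1))d$. Their deterministic complexity is $(1+o(1))d$, and S$^3$MR and S$^2$MR attain it (Corollary \ref{sharp}).
\end{itemize}
The saving does not come from earlier finite termination. Solving a shifted system exactly can require $n-1$ products, even for a randomized method (Proposition \ref{exact}).

Related research and notation complete this section. Section 2 states the problems and collects facts on Gaussian matrices. Section 3 analyzes the preconditioner for skew-symmetric matrices, and section 4 applies it to shifted and singular systems. Section 5 contains the lower bounds, and section 6 concludes.

{\it Related research}. Preconditioning by a random sketch goes back to Rokhlin and Tygert \cite{RT}. Meng et al.\ \cite{LSRN} showed that a Gaussian sketch yields the singular values of the pseudoinverse of a real Gaussian matrix, and Theorem \ref{law} is a counterpart of that result. Bounds in terms of the effective dimension appear in \cite{LP,FTU}. The guarantees in these papers require at least as many sketch vectors as the rank or the effective dimension. Manguo\u{g}lu and Mehrmann \cite{MM} deflate shifted skew-symmetric systems with Lanczos vectors, at one product per deflated dimension.

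Our rank-one updates are space dilations in the sense of Shor \cite{Shor}. In dense linear algebra it is known that one elimination step can dispose of two dimensions of a skew-symmetric matrix; see the partial tridiagonalization of Wimmer \cite{Wim} and the antitriangular factorization of Singer \cite{Sin}. Kressner and Mataigne \cite{KM} halve the size of skew-symmetric eigenvalue problems by the polar decomposition.

Derezi\'nski et al.\ \cite{DEM} proved that Krylov methods are optimal among randomized methods up to constant factors, also for matrices with outlying singular values; see \cite{CEMMU} for methods without the transpose. Those bounds do not determine the cost per outlier. Our randomized lower bound uses the hidden random matrix technique \cite{BHSW,DEM}. Our deterministic bound adapts the resisting oracle of Nemirovsky and Yudin \cite{NY}; see also \cite{Chou,Nem}.

{\it Notation}. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\sigma_i(\cdot)$ the singular values, $*$ the conjugate transpose, and $\preceq$ the semidefinite order. A standard Gaussian matrix has independent $N(0,1)$ entries. In the complex case the real and imaginary parts are independent $N(0,1/2)$. In the skew-symmetric case the entries above the diagonal are independent $N(0,1)$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

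\section{Preliminaries}

\subsection{The two problems}

A \emph{method} has access to $\bS$ only through products $\bv\mapsto\bS\bv$. Each $\bv$ may depend on the earlier products and, in a randomized method, on random numbers. Products with $\bS^\top$ give nothing more. The cost is the number of products. The method is given $n$, $\bb$, $\eps\in(0,1/2]$, and $d\in[1,n]$.
\begin{itemize}
\item[(S)] Given also $\alpha\ne0$ such that $d_\alpha(\bS)\le d$, find $\x$ with
$$\|\x-(\alpha\I+\bS)^{-1}\bb\|\le\eps\|\bb\|/|\alpha|.$$
\item[(P)] Suppose that $\rank(\bS)\le d$. Given also a lower bound $\sigma>0$ on the nonzero singular values of $\bS$, find $\x$ with
$$\|\x-\bS^\dag\bb\|\le\eps\|\bb\|/\sigma.$$
\end{itemize}
The choice $d=n$ is always admissible. For (S) we also treat the stronger requirement that the relative residual be at most $\eps$.

\subsection{Gaussian matrices}

We use the following published facts.
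\begin{itemize}
\item[(G1)] If $f$ is a $\Lambda$-Lipschitz function of a real standard Gaussian vector, then $\E e^{\lambda(f-\E f)}\le e^{\lambda^2\Lambda^2/2}$, and $f$ falls more than $t$ below its median with probability at most $e^{-t^2/(2\Lambda^2)}$ \cite{BLM}.
\item[(G2)] If $\Gam\succeq\mathbf 0$ and $\G$ is real standard Gaussian with $k$ columns, then $\E\|\Gam^{1/2}\G\|\le\sqrt{\tr\Gam}+\sqrt{k\|\Gam\|}$ \cite[Proposition 10.1]{HMT}.
\item[(G3)] If $\mathbf 0\preceq\B\preceq\I$, $\tr\B\le q$, and $\G$ is standard Gaussian with $q$ columns, then $\E\|\B^{1/2}(\G\G^*/q-\I)\B^{1/2}\|\le C\sqrt{\tr\B/q}$ \cite{KL}.
\end{itemize}
Fact (G3) is stated in \cite{KL} for real vectors. Writing complex vectors in real coordinates gives the complex case at the cost of a factor $2$. We also need a version of (G2) for dependent columns.

\begin{lemma}\label{adapt}
Let the real random vectors $\bxi_1,\dots,\bxi_k$ be adapted to a filtration $(\cF_j)$. Suppose that, given $\cF_{j-1}$, the vector $\bxi_j$ is centered Gaussian with covariance $\Gam_j\preceq\Gam$, where $\Gam$ is fixed. Then, with probability at least $1-e^{-k/8}$, the matrix $\bXi=[\bxi_1\ \cdots\ \bxi_k]$ satisfies
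$$\|\bXi\|\le\sqrt{\tr\Gam}+\tfrac32\sqrt{k\|\Gam\|}.$$
\end{lemma}
\begin{proof}
Let $\bXi'$ have columns $(\Gam-\Gam_j)^{1/2}\mathbf h_j$, where the $\mathbf h_j$ are new independent standard Gaussian vectors. Then $\bXi+\bXi'$ has independent $N(\mathbf 0,\Gam)$ columns, and $\E[\bXi+\bXi'\mid\cF_k]=\bXi$. By Jensen's inequality, (G1), and (G2), for $\lambda>0$,
$$\E e^{\lambda\|\bXi\|}\le\E e^{\lambda\|\bXi+\bXi'\|}\le\exp\Big(\lambda\sqrt{\tr\Gam}+\lambda\sqrt{k\|\Gam\|}+\lambda^2\|\Gam\|/2\Big).$$
For $\Gam\ne\mathbf 0$, apply Markov's inequality with $\lambda=\frac12\sqrt{k/\|\Gam\|}$.
\end{proof}

\section{A randomized preconditioner for skew-symmetric matrices}

\subsection{The process}

Consider a skew-symmetric matrix of rank two. Shrinking one direction of its range on both sides reduces both of its singular values. Algorithm 1 does this repeatedly. Each direction is found by applying the \emph{current preconditioned} matrix to a random vector.

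\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\toprule
{\bf Algorithm 1}: Randomized congruence for skew-symmetric $\bS$, with $k$ products\\
\midrule
\quad Set $\Z_0=\I$.\\
\quad {\bf for} $j=1,2,\dots,k$ {\bf do}\\
\qquad draw a standard Gaussian vector $\g_j\in\mathbb R^n$;\\
\qquad $\bv_j=\Z_{j-1}\g_j/\sqrt k$,\quad $\y_j=\bS\bv_j$,\quad $\ba_j=\Z_{j-1}^\top\y_j$;\\
\qquad $\Z_j=\Z_{j-1}(\I+\ba_j\ba_j^\top)^{-1/2}$;\\
\quad {\bf end}\\
\bottomrule
\end{tabular}
\end{center}

We have $(\I+\ba\ba^\top)^{-1/2}=\I-\ba\ba^\top/(\nu+\nu^2)$ with $\nu=\sqrt{1+\|\ba\|^2}$. Hence $\Z_j$ can be kept in product form and applied in $O(nj)$ operations. Put
$$\V_j=[\bv_1\ \cdots\ \bv_j],\qquad \Y_j=\bS\V_j,\qquad \wh\bS_j=\Z_j^\top\bS\Z_j.$$
Induction on $j$ gives
\begin{equation}\label{M}
(\Z_j\Z_j^\top)^{-1}=\M_j:=\I+\Y_j\Y_j^\top,\qquad\text{and so}\qquad\|\Z_j\|\le1,\quad\|\Z_j^\top\Y_j\|\le1.
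\end{equation}
Each $\wh\bS_j$ is skew-symmetric and has the rank of $\bS$. We drop the subscript when $j=k$.

\subsection{Relation to complex Wishart matrices}

Let $\bS\neq\mathbf 0$ have rank $2r$ and nonzero singular values $s_1,s_1,\dots,s_r,s_r$. Write $\Sig=\diag(s_1,\dots,s_r)$.

\begin{theorem}\label{law}
Let $\wh s_1,\wh s_1,\dots,\wh s_r,\wh s_r$ be the nonzero singular values of $\wh\bS$. The multiset $\{\wh s_1^{\,-2},\dots,\wh s_r^{\,-2}\}$ has the same distribution as the spectrum of
$$\Sig^{-2}+\frac2k\G\G^*,$$
where $\G$ is an $r\times k$ complex standard Gaussian matrix.
\end{theorem}
\begin{proof}
Consider the first step, and write $\ba=\bS\g_1/\sqrt k$. The range of $\bS$ is an orthogonal sum of $r$ invariant planes. On the $i$th plane, $\bS$ is $s_i$ times a rotation by $\pi/2$. The projection of $\ba$ onto this plane has squared norm $(2/k)s_i^2|\zeta_i|^2$, where $\bze=(\zeta_i)$ is complex standard Gaussian. For real $z\ne0$, the symmetric part of $(z\I-\bS)^{-1}$ on this plane is $z/(z^2+s_i^2)$ times the identity. Therefore
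\begin{align*}
\det\big(z(\I+\ba\ba^\top)-\bS\big)&=\det(z\I-\bS)\big(1+z\ba^\top(z\I-\bS)^{-1}\ba\big)\\
&=z^n\prod_{i=1}^r s_i^2(z^{-2}+s_i^{-2})\cdot\Big(1+\frac2k\sum_{i=1}^r\frac{|\zeta_i|^2}{z^{-2}+s_i^{-2}}\Big)\\
&=z^n\det(\Sig)^2\det\Big(z^{-2}\I+\Sig^{-2}+\frac2k\bze\bze^*\Big).
\end{align*}
The left side equals $(1+\|\ba\|^2)\det(z\I-\wh\bS_1)$. This is a constant multiple of $z^n\prod_i(z^{-2}+t_i^{-2})$, where $t_1,t_1,\dots,t_r,t_r$ are the nonzero singular values of $\wh\bS_1$. So the $t_i^{-2}$ are the eigenvalues of $\Sig^{-2}+(2/k)\bze\bze^*$.

Step $j$ does the same to $\wh\bS_{j-1}$ with an independent Gaussian vector, because $\ba_j=\wh\bS_{j-1}\g_j/\sqrt k$. Thus the multisets of inverse squared singular values form a Markov chain. By unitary invariance, the spectra of $\Sig^{-2}+(2/k)\sum_{i\le j}\bze_i\bze_i^*$, with independent $\bze_i$, form a chain with the same initial state and the same transitions.
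\end{proof}

In particular, $k\ge r$ products bound $\|\wh\bS\|$ by a random variable whose law does not depend on the sizes of the $2r$ singular values. The next result replaces the rank by the effective dimension and keeps the factor $1/2$.

\begin{proposition}\label{edge}
Suppose that $d_1(\bS)\le d$ and $p:=k-d/2>0$. Then $\|\wh\bS\|\le Ck/p$ with probability at least $1-Ce^{-cp^2/k}$.
\end{proposition}
\begin{proof}
By Theorem \ref{law}, it suffices to bound
$$f(\G):=\lambda_{\min}(\Sig^{-2}+\G\G^*/k)^{1/2}$$
from below by a multiple of $p/k$. We may assume that $p\ge8\sqrt k$, since otherwise the claim is empty for large $C$. Then $p\ge64$, and $q:=\lfloor p/3\rfloor$ satisfies $q\ge p/4\ge2\sqrt k$. Split $\G=[\G_1\ \G_2]$, where $\G_2$ has $q$ columns, and put
$$\T=\Sig^{-2}+\G_1\G_1^*/k,\qquad \omega=\frac1k\tr(\G_1^*\T^{-1}\G_1)=r-\tr\big(\I+\Sig\G_1\G_1^*\Sig/k\big)^{-1}.$$

We first bound $\tr\T^{-1}$. Convexity of the trace of the inverse gives
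$$\E\omega\le\sum_{i=1}^r\frac{s_i^2}{1+s_i^2}\le\frac d2\le k-3q.$$
By eigenvalue interlacing, adding a column to $\G_1$ increases $\omega$ by an amount in $[0,1]$. So replacing a column changes $\omega$ by at most $1$, and McDiarmid's inequality \cite{BLM} gives
$$\Prob(\omega>k-2q)\le e^{-2q^2/k}\le e^{-8}.$$
Let $\g$ be a column of $\G_1$. The Wirtinger derivative of $(\T^{-1}\g)_i$ with respect to $g_i$ is $(\T^{-1})_{ii}(1-\g^*\T^{-1}\g/k)$. Gaussian integration by parts yields
$$\E[\g^*\T^{-1}\g]=\E\big[(1-\g^*\T^{-1}\g/k)\tr\T^{-1}\big].$$
The factor $1-\g^*\T^{-1}\g/k$ is positive. Summing over the $k-q$ columns, we obtain
$$\E\big[(k-q-\omega)\tr\T^{-1}\big]=k\,\E\omega\le k^2,$$
with a nonnegative integrand. By Markov's inequality, with probability at least $7/8-e^{-8}$,
\begin{equation}\label{trace}
\tr\T^{-1}\le8k^2/q.
\end{equation}

Next we use $\G_2$ to pass from the trace to the norm. Fix $\G_1$ satisfying \eqref{trace}. For a constant $c_1\le1$, put $\theta=c_1q^2/(8k^2)$ and $\B=\theta(\T+\theta\I)^{-1}$. Then $\B\preceq\I$ and $\tr\B\le c_1q$. If $c_1$ is small enough, (G3) and Markov's inequality show that
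$$\boldsymbol\Delta:=\B^{1/2}(\G_2\G_2^*/q-\I)\B^{1/2}$$
has norm at most $1/2$ with probability at least $3/4$. In that case, since $\theta/q\le1/k$,
$$\T+\G_2\G_2^*/k\succeq\T+\theta\G_2\G_2^*/q=(\T+\theta\I)^{1/2}(\I+\boldsymbol\Delta)(\T+\theta\I)^{1/2}\succeq\frac\theta2\I.$$
Hence $f\ge\sqrt{\theta/2}\ge2c_2p/k$ with probability greater than $1/2$, where $c_2=\sqrt{c_1}/32$.

Finally, $f$ is the smallest singular value of $[\Sig^{-1}\ \ \G/\sqrt k]$. It is therefore $(2k)^{-1/2}$-Lipschitz in the underlying real standard Gaussian variables. By (G1), $\Prob(f<c_2p/k)\le e^{-c_2^2p^2/k}$.
\end{proof}

\section{Shifted and singular skew-symmetric linear systems}

\subsection{The preconditioned shifted matrix}

After dividing the system by $\alpha$, we may assume that its matrix is $\A=\I+\bS$. The preconditioned matrix is
$$\wh\A:=\Z^\top\A\Z=\Z^\top\Z+\wh\bS.$$
Here $\Z^\top\Z$ can be arbitrarily close to singular, and $\wh\bS$ can be singular. Their sum is nevertheless well conditioned.

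\begin{theorem}\label{cond}
Suppose that $d_1(\bS)\le d$ and $p:=k-d/2>0$. With probability at least $1-Ce^{-cp^2/k}$,
$$\|\wh\A\|\le Ck/p,\qquad\|\wh\A^{-1}\|\le30,\qquad\|\V\|\le\sqrt{n/k}+3/2.$$
\end{theorem}
\begin{proof}
The first bound follows from Proposition \ref{edge} and $\|\Z\|\le1$. Let $\cF_j$ be generated by $\g_1,\dots,\g_j$. Given $\cF_{j-1}$, the vector $\bv_j$ is centered Gaussian with covariance $\Z_{j-1}\Z_{j-1}^\top/k\preceq\I/k$. Lemma \ref{adapt} gives the third bound.

For the second bound, put $\R=\A^{-1}\bS$ and $\F=[\I\ \ \Y]$. By \eqref{M}, $\Z^\top\F$ has orthonormal rows, so $\|\wh\A^{-1}\|=\|\F^\top\A^{-1}\F\|$. Using $\Y=\bS\V$ and $\bS\R=\bS-\R$, we find
\begin{equation}\label{block}
\F^\top\A^{-1}\F=\begin{bmatrix}\A^{-1}&\R\V\\-\V^\top\R&\V^\top(\R-\bS)\V\end{bmatrix}.
\end{equation}
We have $\|\A^{-1}\|\le1$. The matrix $\R$ is normal, with $\|\R\|\le1$ and $\tr(\R\R^\top)=d_1(\bS)\le2k$. Lemma \ref{adapt} with $\Gam=\R\R^\top/k$ gives
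\begin{equation}\label{RV}
\|\V^\top\R\|=\|\R\V\|\le\sqrt2+3/2<3.
\end{equation}

It remains to bound the last block, although $\|\bS\|$ is unrestricted. The symmetric part of $\R$ is $\R^\top\R$, and its skew-symmetric part is $\A^{-\top}\R$. Put $\K=\A^{-\top}\R-\bS$, which is skew-symmetric. Then
$$\V^\top(\R-\bS)\V=(\R\V)^\top(\R\V)+\U-\U^\top,$$
where $\U$ is the strictly upper triangular part of $\V^\top\K\V$. The $j$th column of $\U$ is $\V_{j-1}^\top\K\bv_j$, padded with zeros. Given $\cF_{j-1}$ it is centered Gaussian, and by \eqref{M} its covariance has norm
$$\frac1k\|\Z_{j-1}^\top\K\V_{j-1}\|^2\le\frac1k\big(\|\R\V_{j-1}\|+\|\Z_{j-1}^\top\Y_{j-1}\|\big)^2\le\frac1k\big(\|\R\V_{j-1}\|+1\big)^2.$$
Define $\U'$ by replacing this column with zero whenever $\|\R\V_{j-1}\|>3$. Lemma \ref{adapt} with $\Gam=16\I_k/k$ gives $\|\U'\|\le10$. If \eqref{RV} holds, then $\U'=\U$, and the last block of \eqref{block} has norm at most $9+20=29$. Consequently
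$$\|\wh\A^{-1}\|\le\left\|\begin{bmatrix}1&3\\3&29\end{bmatrix}\right\|<30.$$
The three uses of Lemma \ref{adapt} fail with total probability at most $3e^{-k/8}\le3e^{-p^2/(8k)}$.
\end{proof}

\subsection{The solver}

Algorithm 2 combines the preconditioner with LSQR. Its last line removes the factor $\|\Z^{-1}\|$ that would otherwise enter the bound on the residual.

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\toprule
{\bf Algorithm 2}: Randomized solver for $\A\x=\bb$ with $\A=\I+\bS$\\
\midrule
\quad Run Algorithm 1 with $k$ products to obtain $\Z$, $\V$, and $\Y$.\\
\quad Apply $t$ steps of LSQR to $\wh\A\bu=\Z^\top\bb$, starting from zero, and set $\x=\Z\bu_t$.\\
\quad Set $\w=\Z\Z^\top(\bb-\A\x)$ and $\x'=\x+\V\Y^\top\w$.\\
\bottomrule
\end{tabular}
\end{center}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\eps,\delta\in(0,1/2]$ and $L=\ln(1/(\eps\delta))$. Each of the problems {\rm(S)} and {\rm(P)} can be solved, with probability at least $1-\delta$, using at most
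\begin{equation}\label{count}
\frac d2+C\big(\sqrt{dL}+L\big)
\end{equation}
products with $\bS$. In {\rm(S)}, a relative residual of at most $\eps$ is obtained with the same count after replacing $L$ by $L+\ln(n/d)$.
\end{theorem}
\begin{proof}
Consider (S), scaled so that $\alpha=1$. Take $k=\lceil d/2+C_1(\sqrt{dL}+L)\rceil$ with $C_1\ge1$, and put $p=k-d/2$. Then
$$p^2/k\ge\min\{p^2/d,\ p/2\}\ge C_1L/2.$$
For large enough $C_1$, the bounds of Theorem \ref{cond} hold with probability at least $1-\delta$. Assume that they do. Then $\wh\A$ has condition number at most $\kappa:=C_2k/p$. With $\br=\bb-\A\x$, the Chebyshev bound for LSQR gives
$$\|\Z^\top\br\|\le2e^{-2t/\kappa}\|\Z^\top\bb\|\le\frac{\eps}{30}\|\bb\|\qquad\text{for}\quad t=\Big\lceil\frac\kappa2\ln\frac{60}\eps\Big\rceil.$$
Hence $\|\x-\A^{-1}\bb\|=\|\Z\wh\A^{-1}\Z^\top\br\|\le\eps\|\bb\|$. Algorithm 2 uses at most $k+2t+2$ products, and $t=O((1+d/p)L)=O(L+\sqrt{dL})$. This proves \eqref{count} for (S).

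For the residual, \eqref{M} gives $\br=\M\w=\w+\Y\Y^\top\w$ and $\|\w\|^2+\|\Y^\top\w\|^2=\|\Z^\top\br\|^2$. Since $\A\V=\V+\Y$,
$$\|\bb-\A\x'\|=\|\w-\V\Y^\top\w\|\le(1+\|\V\|)\|\Z^\top\br\|\le4\sqrt{n/d}\,\|\Z^\top\br\|.$$
It now suffices to run the method with tolerance $\eps\sqrt{d/n}$.

For (P), take $\alpha=\sigma\sqrt{\eps/2}$ and consider
$$\x_\alpha:=\tfrac12\big[(\alpha\I+\bS)^{-1}-(\alpha\I-\bS)^{-1}\big]\bb=(\alpha^2\I+\bS^\top\bS)^{-1}\bS^\top\bb.$$
For $s\ge\sigma$ we have $|1/s-s/(\alpha^2+s^2)|\le\alpha^2/\sigma^3$. Thus $\|\x_\alpha-\bS^\dag\bb\|\le\eps\|\bb\|/(2\sigma)$. Also $d_\alpha(\bS)\le\rank(\bS)\le d$. The two shifted matrices are transposes of each other, so a single run of Algorithm 1 preconditions both. Solving both systems with tolerance $(\eps/2)^{3/2}$ adds an error of at most $\eps\|\bb\|/(2\sigma)$. This changes only the constant in \eqref{count}.
\end{proof}

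With $d=n$, Theorem \ref{main} needs no information on $\bS$ beyond skew symmetry. Every shifted skew-symmetric system is then solved to relative residual $\eps$ with $n/2+O(\sqrt{nL})$ products. (If $L>n$, one simply recovers $\bS$ from $n$ products.)

\begin{remark}
For {\rm(S)} and {\rm(P)}, the work apart from the products is $O(n(d+L)^2)$, and the storage is $O(n(d+L))$. The preconditioner does not depend on $\bb$, so each further right-hand side costs $O(\sqrt{dL}+L)$ products. A matrix $\mathbf L\mathbf L^\top+\bS$ with a known nonsingular factor $\mathbf L$ is covered by working with $\I+\mathbf L^{-1}\bS\mathbf L^{-\top}$.
\end{remark}

\subsection{Relation to S$^2$MR and S$^3$MR}

S$^2$MR returns $\bS^\dag\bb$ \cite[Proposition 3]{Du}, and its Krylov subspace has dimension at most $\rank(\bS)+1$. It therefore solves (P) with at most $d+1$ products. For S$^3$MR, the usual treatment of outlying eigenvalues gives the following count.

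\begin{proposition}\label{mr}
Let $L_0=\ln(2/\eps)$. {\rm S$^3$MR} solves {\rm(S)}, with relative residual at most $\eps$, using at most $d+2d^{1/3}L_0^{2/3}+L_0+2$ products.
\end{proposition}
\begin{proof}
Let $\alpha=1$ and $\rho=(d/L_0)^{1/3}$. Since $\bS=\A-\I$, the product
$$\prod_{s_i>\rho}\frac{s_i^2\I+\bS^2}{s_i^2+1}$$
is a polynomial in $\A$ with value $1$ at zero. Its degree is at most $d(1+\rho^{-2})$. It vanishes on the invariant planes with $s_i>\rho$ and has norm at most $1$ on their orthogonal complement. On that complement, $\A(2\I-\A)=\I-\bS^2$ has its spectrum in $[1,1+\rho^2]$. A normalized Chebyshev polynomial of degree $j$ in this matrix has norm at most $2e^{-2j/(1+\rho)}$ there. Multiply the two polynomials, take $j=\lceil(1+\rho)L_0/2\rceil$, and use the minimum residual property.
\end{proof}

\section{Lower bounds}

\subsection{Randomized methods}

Let $\bS$ be a standard Gaussian skew-symmetric matrix, and run any method on it. Let $\cV$ be the span of the vectors multiplied so far. Let $\cF$ be generated by the products and the method's random numbers. Given $\cF$, the compression of $\bS$ to $\cV^\perp$ is again standard Gaussian skew-symmetric, and the other blocks of $\bS$ are known. Indeed, after an orthogonal change of basis that depends only on the past, each new product reveals one row and column of the unknown block.

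The next proof uses the fact that a skew-symmetric matrix of odd order is singular. It shows that with too few products, a method cannot rule out that $\bS$ is nearly singular.

\begin{lemma}\label{hidden}
Let $\bS$ be standard Gaussian skew-symmetric of even order $m$, and let $\bb$ be a fixed unit vector. Then
\begin{equation}\label{tails}
\Prob(\sigma_{\min}(\bS)\le t)\le2\sqrt m\,t\quad(t>0),\qquad\Prob(\|\bS\|>4\sqrt m)\le e^{-m/4}.
\end{equation}
For every $\eta>0$, the output $\x$ of any method with fewer than $m/2$ products satisfies
$$\Prob(\|\bb-\bS\x\|\le\eta)\le289\,m^{3/2}\eta^2+2e^{-m/4}.$$
\end{lemma}
\begin{proof}
Write $\bS=(\G-\G^\top)/\sqrt2$ with $\G$ real standard Gaussian. Then (G1) and (G2) give the second bound in \eqref{tails}. By adding products, we may assume that $\dim\cV=m/2-1$. Put $\phi(t)=\Prob(|N(0,1)|\le t)$.

Choose an $\cF$-measurable unit vector $\bu\perp\cV+\bS\cV$. Given $\cF$, the vector $\bS\bu$ is standard Gaussian on $(\cV+\spa\{\bu\})^\perp$, and it is independent of the compression of $\bS$ to $\bu^\perp$. This compression has odd order, so it has a unit null vector $\y\in\bu^\perp$. Then $\bS\y=-(\y^\top\bS\bu)\bu$. Given $\cF$ and the compression, $\y^\top\bS\bu$ is centered Gaussian with variance at most $1$. Hence
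\begin{equation}\label{condsing}
\Prob(\sigma_{\min}(\bS)\le t\mid\cF)\ge\phi(t).
\end{equation}
The same argument with $\cV=\{\mathbf 0\}$ and $\bu=\bb$ shows that $\|\bS^{-1}\bb\|$ is distributed as $1/|N(0,1)|$.

Let $\bPi$ be the orthogonal projector onto the invariant plane belonging to $\sigma_{\min}(\bS)$. By orthogonal invariance, this plane is uniformly distributed and independent of $\sigma_{\min}(\bS)$. For $0\le a<1$ we have $\Prob(\|\bPi\bb\|^2>a)=(1-a)^{m/2-1}$. So $\Prob(\|\bPi\bb\|^2\le a)\le ma/2$ for all $a\ge0$. Taking $a=1/m$ and using $\|\bS^{-1}\bb\|\ge\|\bPi\bb\|/\sigma_{\min}(\bS)$, we get
\begin{equation}\label{sing}
\Prob(\sigma_{\min}(\bS)\le t)\le2\phi(t\sqrt m)\le2\sqrt m\,\phi(t).
\end{equation}
This implies the first bound in \eqref{tails}.

Let $E\in\cF$ be the event that some $\x_0\in\cV$ satisfies $\|\x_0\|\le\Lambda$ and $\|\bb-\bS\x_0\|\le\eta$. If $E$ occurs and $\sigma_{\min}(\bS)\le t$, then $\|\bPi\bb\|\le\eta+t\Lambda$. By \eqref{condsing}, \eqref{sing}, and independence,
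$$\Prob(E)\,\phi(t)\le2\sqrt m\,\phi(t)\cdot\frac m2(\eta+t\Lambda)^2.$$
Divide by $\phi(t)$, let $t\to0$, and then let $\Lambda\to\infty$. This gives
\begin{equation}\label{dist}
\Prob(\dist(\bb,\bS\cV)\le\eta)\le m^{3/2}\eta^2.
\end{equation}

The output need not lie in $\cV$. Let $\x_\perp$ be its component in $\cV^\perp$. Suppose first that $\|\x_\perp\|>4\eta/\sqrt m$. Given $\cF$, the projection of $\bb-\bS\x$ onto $(\cV+\spa\{\x_\perp\})^\perp$ is a known vector plus $\|\x_\perp\|$ times a standard Gaussian vector of dimension $m/2$. Among balls of a given radius, the centered one has the largest Gaussian measure. So $\|\bb-\bS\x\|\le\eta$ has conditional probability at most
$$\Prob(\chi^2_{m/2}\le m/16)\le(e^{7/8}/8)^{m/4}\le e^{-m/4}.$$
If instead $\|\x_\perp\|\le4\eta/\sqrt m$ and $\|\bS\|\le4\sqrt m$, then $\|\bb-\bS\x\|\le\eta$ implies $\dist(\bb,\bS\cV)\le17\eta$. Now apply \eqref{dist} and \eqref{tails}.
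\end{proof}

\begin{theorem}\label{rand}
Let $d$ exceed an absolute constant, $n\ge d$, and $\eps\le d^{-4}$. A randomized method that solves {\rm(S)}, or {\rm(P)}, with probability at least $1/2$ on every admissible input needs at least $\lfloor d/2\rfloor$ products in the worst case.
\end{theorem}
\begin{proof}
Let $m=2\lfloor d/2\rfloor$. Take $\bS$ and $\bb$ as in Lemma \ref{hidden}, and pad them with zeros to order $n$. The padding gives no information, and deleting the added coordinates of the output does not increase its error. So we work in $\mathbb R^m$. By scaling, we may take $\alpha=m^{-2}$ in (S) and $\sigma=1/m$ in (P).

By \eqref{tails}, all singular values of $\bS$ lie in $[1/m,4\sqrt m]$ except with probability $O(m^{-1/2})$. In that case the input is admissible. A solution of (S) then satisfies
$$\|\bb-\bS\x\|\le\alpha\|(\alpha\I+\bS)^{-1}\bb\|+\|\bS\|\eps/\alpha\le m^{-1}+4m^{-3/2}\le5/m.$$
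A solution of (P) satisfies $\|\bb-\bS\x\|\le4m^{3/2}\eps\le5/m$. By Lemma \ref{hidden}, a method with fewer than $m/2$ products achieves this with probability $O(m^{-1/2})$. For large $m$ this contradicts the assumed success probability.
\end{proof}

\subsection{Deterministic methods}

\begin{theorem}\label{det}
Let $d\ge2$, $n\ge2d$, and $\eps\le d^{-4}$. A deterministic method that solves {\rm(S)}, or {\rm(P)}, on every admissible input needs at least $2\lfloor d/2\rfloor-1$ products in the worst case.
\end{theorem}
\begin{proof}
Take $m$, $\alpha$, and $\sigma$ as in the preceding proof, and let $\|\bb\|=1$. Let $\bH$ be the skew-symmetric tridiagonal matrix of order $m$ with unit subdiagonal. Then
$$\sigma_{\min}(\bH)=2\sin\frac{\pi}{2(m+1)}\ge\frac1m,\qquad\bH^{-1}\e_1=-(\e_2+\e_4+\cdots+\e_m).$$
Also $\|(\alpha\I+\bH)^{-1}\e_1-\bH^{-1}\e_1\|\le\alpha m\sqrt{m/2}\le1/2$. Let $\bS_0=\diag(\bH,\mathbf 0)$ have order $n$. For both problems, the exact solution for $(\bS_0,\e_1)$ thus has an $m$th entry of modulus at least $1/2$.

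Put $\cE_j=\spa\{\e_1,\dots,\e_j,\e_{m+1},\dots,\e_n\}$, so that $\bS_0\cE_j\subseteq\cE_{j+1}$. Suppose that the method uses $k\le m-2$ products. We answer its requests while building an isometry $\Q$ from a subspace $\cX_j$ into $\cE_{j+1}$. Start with $\cX_0=\spa\{\bb\}$ and $\Q\bb=\e_1$.

When the $j$th vector $\bv$ arrives, we have $\dim(\cX_{j-1}+\spa\{\bv\})\le2j\le\dim\cE_j$. So $\Q$ extends to an isometry from this sum into $\cE_j$. Extend it by at most one more dimension, so that its range contains $\bS_0\Q\bv\in\cE_{j+1}$. Call the new domain $\cX_j$, and answer $\Q^{-1}\bS_0\Q\bv$.

At the end, $\Q\cX_k\perp\e_m$. Extend $\Q$ to an orthogonal matrix. Then $\Q'=(\I-2\e_m\e_m^\top)\Q$ is a second extension. Both $\Q^\top\bS_0\Q$ and $\Q'^\top\bS_0\Q'$ are admissible and agree with all the answers. Their exact solutions are at least $1$ apart, so the output has error at least $1/2$ for one of them. The permitted error is at most $m^{-2}\le1/4$.
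\end{proof}

Theorems \ref{main}, \ref{rand}, and \ref{det}, together with section 4.3, determine both leading constants.

\begin{corollary}\label{sharp}
Let $d\to\infty$, with $n\ge2d$, $\eps\le d^{-4}$, and $\ln(1/\eps)=o(d)$. For each of {\rm(S)} and {\rm(P)}, the smallest worst-case number of products is $(1/2+o(1))d$ for randomized methods with success probability at least $1/2$, and $(1+o(1))d$ for deterministic methods. The deterministic value is attained by {\rm S$^3$MR} and {\rm S$^2$MR}, respectively.
\end{corollary}

\subsection{Exact solutions}

For shifted systems, the saving disappears if no error is allowed.

\begin{proposition}\label{exact}
Let $\A=\alpha\I+\bS$, where $\alpha\ne0$ and $\bS$ is standard Gaussian skew-symmetric of order $n\ge2$. A method with at most $n-2$ products returns $\A^{-1}\bb$ with probability zero.
\end{proposition}
\begin{proof}
Treat the output as one more vector to be multiplied. We may assume that the multiplied vectors $\bv_1,\dots,\bv_{n-1}$ are orthonormal, and we write $\V_j=[\bv_1\ \cdots\ \bv_j]$. It suffices to show by induction that, almost surely, $\A\V_j\y=\bb$ has no solution for $j\le n-1$. This is clear for $j=0$.

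The matrix $\V_j^\top\A\V_j$ is nonsingular. By skew symmetry it is known before the $j$th product. So the only candidate, $\y=(\V_j^\top\A\V_j)^{-1}\V_j^\top\bb$, is known as well. If $y_j=0$, the induction hypothesis applies. Otherwise the equation prescribes the component of $\bS\bv_j$ orthogonal to the columns of $\V_j$. That component is standard Gaussian of dimension $n-j\ge1$, so it takes the prescribed value with probability zero.
\end{proof}

\section{Concluding remarks}

In the regime of Corollary \ref{sharp}, S$^2$MR and S$^3$MR are asymptotically optimal deterministic methods for singular and shifted skew-symmetric systems. Randomization halves their worst-case number of products, and no further saving is possible to leading order. The gain comes from a congruence, which preserves the skew symmetry of $\bS$ and so lets each product control a pair of singular values.

Several questions remain. We have not shown that the term $\sqrt{dL}$ in \eqref{count} is necessary, and our lower bounds are proved only for polynomially small tolerances. The method needs the bound $d$ in advance and gives up short recurrences, so it is suited to problems in which the products dominate the cost. We report no numerical experiments, and the behavior of Algorithm 1 under rounding errors is open.

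\end{document}
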